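# Tight Bounds on the Number of Comparisons Needed to Construct a Monge Sequence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alon, Cosares, Hochbaum, and Shamir (1989) find a Monge sequence for a real $m\times n$ cost matrix, $m\le n$, or show that none exists, with $O(m^2n\log n)$ comparisons between the diagonal sums of $2\times2$ submatrices. We prove that the randomized complexity of this task, counting only such comparisons, is $\Theta(m^{3/2}n+mn\log n)$. For square matrices it is thus $\Theta(n^{5/2})$. The lower bound is unconditional, and persists when an algorithm may test the sign of any polynomial in at most five costs. It comes from an explicit example, which also shows that the cone of cost matrices with a prescribed Monge sequence can have $\Omega(m^{3/2}n)$ facets. This order is the largest possible.

## 1. INTRODUCTION

By a theorem of Hoffman [8], an ordering of the cells of a cost matrix makes the greedy algorithm optimal for all supplies and demands exactly when it is a Monge sequence. Alon, Cosares, Hochbaum, and Shamir [2] showed how to find such an ordering, or rule one out, in time $O(m^2n\log n)$. Their algorithms learn about the costs only by comparing $c_{ij}+c_{rs}$ with $c_{is}+c_{rj}$. They noted that sorting gives a lower bound of $\Omega(n\log n)$ comparisons, so their result is optimal for fixed $m$. This leaves open the dependence on $m$. For square matrices, the gap between their bound and the size of the input is a factor of $n\log n$.

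We close this gap for randomized algorithms: for $2\le m\le n$, the number of comparisons needed is

$$\Theta(m^{3/2}n+mn\log n).$$

The lower bound (Theorem 4.5) rests on a matrix that has a Monge sequence, and in which each of $\Omega(m^{3/2}n)$ comparisons can be reversed, with no other comparison changing, so as to destroy all Monge sequences. The bound allows error probability $1/3$ and polynomial tests in up to five costs. For $m\ge19$ its first term holds even if we ask only whether a sequence exists. The costs in the example are exponentially large.

The upper bound (Theorem 5.2) is attained by a randomized algorithm that never errs and allows arbitrary ties. It bounds the number of comparisons, not the running time.

The same arguments show that the largest number of facets of the cone of matrices with a given Monge sequence is $\Theta(m^{3/2}n)$ (Corollary 4.4). Concerning running time, we show that with unit-cost arithmetic, detecting a Monge sequence is at least as hard as detecting a triangle in a graph (Proposition 6.1).

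## 2. PRELIMINARIES AND BACKGROUND

Let $C=(c_{ij})$ be a real $m\times n$ matrix, $2\le m\le n$, where $c_{ij}$ is the unit cost of shipping from source $i$ to destination $j$. Given supplies, demands, and an ordering of the cells $(i,j)$, the greedy algorithm visits the cells in order and ships as much as it can through each.

A *line* is a row or a column. Following [2], a *quadruple* is a set of cells $\{i,r\}\times\{j,s\}$ with $i\ne r$ and $j\ne s$. Put

$$\Delta(i,r;j,s)=c_{is}+c_{rj}-c_{ij}-c_{rs}.$$

The diagonal $\{(i,j),(r,s)\}$ is *small* if $\Delta(i,r;j,s)\ge0$. An ordering of the cells is a *Monge sequence* if $\Delta(i,r;j,s)\ge0$ whenever $(i,j)$ is earlier than both $(i,s)$ and $(r,j)$. In that situation the earliest cell of the quadruple is $(i,j)$ or $(r,s)$, so the definition is equivalent to the following condition.

> In every quadruple, the earliest cell lies on a small diagonal. (M)

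The *detection problem* is to decide whether $C$ has a Monge sequence. The *construction problem* is to output one, or report that there is none.

A *comparison* returns the sign ($-$, $0$, or $+$) of one $\Delta(i,r;j,s)$. More generally, a *five-entry test* returns the sign of a real polynomial, of any degree, in at most five entries of $C$. Except in Section 6, an algorithm is a probability distribution on finitely many finite decision trees. Its cost is the expected number of tests on a worst input.

Monge sequences were extended to problems with forbidden arcs by Dietrich [4] and Shamir [11], and to general flow problems by Adler, Hoffman, and Shamir [1]; see the survey [3]. The matrices for which the row-by-row ordering is a Monge sequence are the classical Monge matrices. They are defined by the $(m-1)(n-1)$ inequalities for adjacent rows and columns [3], and their polyhedral structure is studied in [6].

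The closest work on comparisons is that of Fredman [7]. His sorting method, applied to the $\binom m2$ lists sorted in [2], gives $O(m^2n+mn\log n)$ comparisons for our problem. We borrow its idea of halving the set of possible outcomes. Fredman [7] and J. Erickson [5] proved lower bounds, for sorting sums and for linear degeneracy testing, from inputs in which many signs can be changed one at a time. We follow that strategy. The difficulty here is that the input must have a Monge sequence, which strongly restricts its signs. We know of no earlier lower bound for our problem beyond those given by sorting and counting.

Some restriction on the tests is necessary. By a theorem of Kane, Lovett, and Moran [9, Corollary 1.9], the signs of $H$ linear forms in $d$ variables with coefficients $0,\pm1$ can be found with $O(d\log d\log H)$ sign tests of the forms and their pairwise differences. Hence $O(mn\log^2n)$ linear tests on at most *eight* entries solve the construction problem.

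## 3. OBSERVATIONS

Fix an ordering $S$ of the cells. If the earliest cell of $\{i,r\}\times\{j,s\}$ is $(i,j)$ or $(r,s)$, write $j\prec_{ir}s$ and also $i\prec^{js}r$.

**OBSERVATION 3.1.** *The relation $\prec_{ir}$ is a linear order of the columns, and $\prec^{js}$ is a linear order of the rows. If $S$ is a Monge sequence, then $c_{ij}-c_{rj}$ is nondecreasing along $\prec_{ir}$.*

*Proof.* List first the columns $j$ for which $(i,j)$ precedes $(r,j)$, in the order of their cells in row $i$. Call this the *first part*. Then list the other columns, in the reverse order of their cells in row $r$.

Suppose $j$ is listed before $s$. If both are in the first part, the earliest cell of the quadruple is $(i,j)$. If both are in the second, it is $(r,s)$. Otherwise it is neither $(r,j)$ nor $(i,s)$. Thus the list is the order $\prec_{ir}$. Transposition gives the claim for rows, and the last assertion is (M). ∎

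The *width* of $\{i,r\}\times\{j,s\}$ is the difference between the positions of $j$ and $s$ in $\prec_{ir}$, in absolute value. Its *height* is the corresponding difference for $i$ and $r$ in $\prec^{js}$. Exchanging $i$ with $r$, or $j$ with $s$, only reverses an order, so both numbers are well defined.

In the next lemma the number of columns may be less than $m$.

**LEMMA 3.2.** *For every ordering of the cells of an $m\times t$ matrix and every $h\ge1$, at most $m^2/2+2m^{3/2}t\sqrt h$ quadruples have width $1$ and height at most $h$. Consequently,*

$$\sum_{Q\text{ of width }1}\frac1{\operatorname{height}(Q)}\le m^2+10m^{3/2}t. \tag{1}$$

*Proof.* For each pair of rows, at most one quadruple of width $1$ has its columns in different parts. Every other quadruple of width $1$ can be named so that $j\prec_{ir}s$ and both columns lie in the first part. Its *gap* is the difference between the positions of $(i,s)$ and $(i,j)$ among the $t$ cells of row $i$.

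Let $\ell>0$. For a fixed ordered pair $(i,r)$ the gaps sum to less than $t$. So at most $m^2t/\ell$ quadruples have gap greater than $\ell$.

A quadruple of gap at most $\ell$ and height at most $h$ is specified by choosing $(i,j)$, then $s$ in at most $\ell$ ways, and then $r$ among the next $h$ rows after $i$ in $\prec^{js}$. There are at most $mt\ell h$ of these. Taking $\ell=\sqrt{m/h}$ proves the first claim.

Grouping the heights into the intervals $[2^k,2^{k+1})$ bounds the sum by

$$\sum_{k\ge0}2^{-k}\left(m^2/2+2m^{3/2}t\,2^{(k+1)/2}\right)\le m^2+10m^{3/2}t.\qquad∎$$

Let $\operatorname{cone}(S)$ be the set of cost matrices for which $S$ is a Monge sequence. By (M), it is defined by one linear inequality for each quadruple. Giving the $k$th cell of $S$ the cost $-2^{-k}$ makes all these inequalities strict, so the cone has full dimension.

**OBSERVATION 3.3.** *For every $S$, $\operatorname{cone}(S)$ has at most $3m^{3/2}n$ facets.*

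*Proof.* If $j\prec_{ir}k\prec_{ir}s$, then $\Delta(i,r;j,s)=\Delta(i,r;j,k)+\Delta(i,r;k,s)$. The two summands are linearly independent and nonnegative on the cone, so their sum does not define a facet. The same holds for rows. Hence every facet comes from a quadruple of width and height $1$, and Lemma 3.2 applies. ∎

## 4. A HARD EXAMPLE

It is convenient to work with profits, that is, negated costs, and to leave some cells empty at first. A partial matrix is *separated* if its entries are positive integers and no line contains two equal entries. A quadruple is *filled* if none of its cells is empty.

Consider a filled quadruple in a matrix whose lines have no repeated entries. Throughout, $e$ denotes a largest entry of the quadruple, $f$ the other entry in its row, $g$ the other entry in its column, and $e'$ the entry opposite $e$. The *surplus* of the quadruple is

$$e+e'-f-g.$$

Two largest entries must be opposite, so this is well defined. After negation, the diagonal of $e$ is small exactly when the surplus is nonnegative. It is the only small diagonal when the surplus is positive.

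We first complete a partial matrix in such a way that its lines must be visited in order of decreasing profit.

**LEMMA 4.1.** *Let $W$ be a separated partial matrix with at most $m-3$ rows and $n-3$ columns. There are a full $m\times n$ matrix $V$ extending $W$ and an ordering $S$ with the following properties. Let $E$ be any matrix supported on the nonempty cells of $W$, with entries of absolute value at most $1/4$. Then:*

(a) *In every quadruple, the diagonal containing a largest entry of $V+E$ is the one containing the earliest cell of $S$.*

(b) *Every quadruple not filled in $W$ has positive surplus in $V+E$.*

(c) *If no surplus in $V+E$ is negative, $S$ is a Monge sequence for $-(V+E)$. Otherwise $-(V+E)$ has no Monge sequence.*

*Proof.* Add empty lines to make $W$ of size $(m-3)\times(n-3)$. Let $M$ be an integer larger than all its entries, and put $2M,4M,8M,\dots$ in the empty cells. Call all these lines and cells *inner*.

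Now add a *frame* of three rows and three columns, each set labeled $1^*,2^*,3^*$. Its cells receive $1/4,1/8,1/16,\dots$ in the following order. First come the cells with one starred index, with $(i,1^*)$ before $(i,2^*)$ and $(1^*,j)$ before $(2^*,j)$ for all inner $i,j$. Then come the nine corner cells, beginning with

$$(1^*,1^*),\quad(1^*,2^*),\quad(3^*,1^*),\quad(2^*,2^*).$$

This defines $V$. Let $S$ list its cells by nonincreasing value. Entries in a line of $V$ are distinct, and adding $E$ preserves every strict inequality between entries. This gives (a).

For (b), suppose first that the quadruple is wholly inner or wholly in the frame. Then $f,g\le e/2$, with at most one equality. If it has cells of both kinds, then $e$ is inner and one of $f,g$, say $g$, is in the frame. In that case $e-f\ge1/2>g$.

The first half of (c) follows from (a) and (M). For the second half, take any Monge sequence $S'$ for $-(V+E)$. By (b), in every quadruple meeting the frame, the earliest cell of $S'$ is on the diagonal of the largest entry.

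We claim that $(1^*,1^*)$ is the earliest corner cell. Omit the stars for a moment. The corner quadruples through $(1,1)$ exclude $(1,2),(1,3),(2,1),(3,1)$. The quadruple $\{1,2\}\times\{2,3\}$ excludes $(2,2)$, the quadruple $\{2,3\}\times\{1,3\}$ excludes $(3,3)$, and $\{2,3\}\times\{2,3\}$ excludes $(2,3)$ and $(3,2)$. This proves the claim.

In a quadruple meeting the frame, if the cell opposite the largest entry is not earliest, then the cell of the largest entry is. Let $(i,j),(i,s)$ be inner cells with $v_{ij}>v_{is}$, and apply this rule three times.

1. In $\{i,1^*\}\times\{1^*,2^*\}$, the opposite cell $(1^*,2^*)$ follows $(1^*,1^*)$. So $(i,1^*)$ precedes $(1^*,1^*)$.
2. In $\{i,1^*\}\times\{s,1^*\}$, the opposite cell $(1^*,1^*)$ follows $(i,1^*)$. So $(i,s)$ precedes $(1^*,s)$.
3. In $\{i,1^*\}\times\{j,s\}$, the opposite cell $(1^*,s)$ follows $(i,s)$. So $(i,j)$ precedes $(i,s)$.

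Since $(2^*,1^*)$ also follows $(1^*,1^*)$, the transposed argument applies to columns. Thus in every inner quadruple the cell of $e$ precedes those of $f$ and $g$. As $S'$ is a Monge sequence, the surplus is nonnegative. ∎

The main construction packs about $N^5$ quadruples of zero surplus into $O(N^2)$ lines.

**PROPOSITION 4.2.** *For every $N\ge2$ there is a separated partial matrix with at most $4N^2$ rows and $3N^2$ columns in which $N^4(N+1)$ filled quadruples have surplus zero, and all other filled quadruples have positive surplus. Any two quadruples of surplus zero share at most one cell.*

*Proof.* Put $K=10N^2$, and let the parameters range over

$$1\le z\le N(N+1),\qquad 1\le a,b,u\le N.$$

The rows are labeled by the integers of the form $z-a(N+1)$ and by the pairs $[b,u]$. The columns are labeled by the integers of the form $z-bN$ and by the pairs $[a,u]$. There are $3N^2+N-1$ rows and $3N^2$ columns.

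For each $(z,a,b,u)$, fill a quadruple $Q(z,a,b,u)$ as follows:

$$
\begin{array}{c|cc}
 & z-bN & [a,u]\\ \hline
z-a(N+1) & \alpha(z,a,b) & \beta(z,a,u)\\
{[b,u]} & \gamma(z,b,u) & \delta(a,b,u)
\end{array}
$$

Here

$$
\begin{aligned}
\alpha(z,a,b)&=K^z(N+a+b)-a(N+1-b), & \beta(z,a,u)&=K^z(a+u),\\
\gamma(z,b,u)&=K^z(N+b-u), & \delta(a,b,u)&=a(N+1-b).
\end{aligned}
$$

All other cells are empty.

The position of an entry determines its type and its three parameters. This is immediate for $\beta,\gamma,\delta$. The position of an $\alpha$ determines $z$ modulo $N+1$ and modulo $N$, hence $z$, and then $a$ and $b$. So the matrix is well defined, and any two cells of $Q(z,a,b,u)$ determine all four parameters.

Give $\alpha,\beta,\gamma$ the *level* $z$, and give $\delta$ the level $0$. An entry of level $z\ge1$ lies between $K^z$ and $3NK^z$, and every entry of lower level is at most $K^z/4$.

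The entries of level $z\ge1$ are distributed among the lines as follows.

- Row $z-a(N+1)$ contains the entries $\alpha(z,a,\cdot)$ and $\beta(z,a,\cdot)$. Their coefficients of $K^z$ are all different.
- Column $z-bN$ contains the entries $\alpha(z,\cdot,b)$ and $\gamma(z,b,\cdot)$. Their coefficients of $K^z$ are all different.
- Other lines labeled by integers contain none, and each line labeled by a pair contains exactly one.

The entries of level $0$ in a line are also distinct. Since $1\le a(N+1-b)\le K/10$, the matrix is separated. Moreover, an entry of level $z\ge1$ exceeds each smaller entry in its row or column by at least $3K^z/4$.

In $Q(z,a,b,u)$ the largest entry is $\alpha$, and $\alpha+\delta=\beta+\gamma$. So its surplus is zero. Now take an arbitrary filled quadruple.

Suppose $e$ has level $0$. Then $e=\delta(a,b,u)$ and $e'=\delta(a',b',u)$ with $a>a'$ and $b<b'$. The surplus is $(a-a')(b'-b)>0$.

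Suppose $e$ has level $z\ge1$. If $f$ or $g$ has lower level, the surplus is at least $3K^z/4-K^z/4>0$. Otherwise both lines through $e$ contain two entries of level $z$, so $e=\alpha(z,a,b)$ for some $a,b$. There are four cases.

1. $f=\alpha(z,a,b')$ and $g=\alpha(z,a',b)$, with $b'<b$ and $a'<a$. Then $e'=\alpha(z,a',b')$, and the surplus is $(a-a')(b-b')>0$.
2. $f=\alpha(z,a,b')$ with $b'<b$, and $g=\gamma(z,b,u)$. Then $e'$ lies in row $[b,u]$ and column $z-b'N$. Its level is $z+(b-b')N>z$, contrary to the choice of $e$.
3. $f=\beta(z,a,u)$, and $g=\alpha(z,a',b)$ with $a'<a$. Then $e'$ lies in row $z-a'(N+1)$ and column $[a,u]$. Its level is $z+(a-a')(N+1)>z$, again a contradiction.
4. $f=\beta(z,a,u)$ and $g=\gamma(z,b,u')$. Then $e'$ lies in row $[b,u']$ and column $[a,u]$. This cell is nonempty only if $u=u'$, and then the quadruple is $Q(z,a,b,u)$. ∎

**THEOREM 4.3.** *For $19\le m\le n$ there are an $m\times n$ matrix $C_0$ with a Monge sequence $S$, and a set $\mathcal Q$ of $\Omega(m^{3/2}n)$ quadruples, with the following property. For each $Q\in\mathcal Q$ there is a matrix $C_Q$ that has no Monge sequence and agrees with $C_0$ on the outcome of the comparison of every quadruple except $Q$.*

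*Proof.* Let $N=\lfloor\sqrt{m-3}/2\rfloor$ and $k=\lfloor(n-3)/(3N^2)\rfloor$. Let $\Gamma$ be an integer larger than all entries of the matrix in Proposition 4.2. Form $W$ from $k$ copies of that matrix placed side by side, with the $p$th copy multiplied by $\Gamma^p$.

The matrix $W$ is separated. If a filled quadruple meets two copies, then $e$ and $g$ lie in the later one, say the $p$th, and $e-g\ge\Gamma^p>f$. So its surplus is positive.

Let $\mathcal Q$ be the set of filled quadruples of surplus zero. Then

$$|\mathcal Q|=kN^4(N+1)\ge(n-3)N^3/6=\Omega(m^{3/2}n),$$

and all other filled quadruples have surplus at least $1$.

Take $V$ and $S$ from Lemma 4.1, and put $\eta=1/20$. Let $E_0$ equal $3\eta$ on all cells of type $\delta$, and $0$ elsewhere. Obtain $E_Q$ from $E_0$ by adding $2\eta$ on the two cells of $Q$ of types $\beta$ and $\gamma$.

These perturbations change any surplus by less than $1$. Together with Lemma 4.1(b), this shows that all quadruples outside $\mathcal Q$ have positive surplus in $V+E_0$ and in $V+E_Q$. In $V+E_0$, every member of $\mathcal Q$ has surplus $3\eta$. In $V+E_Q$, the surplus of $Q$ is $-\eta$. Every other member shares at most one cell with $Q$, so its surplus is at least $\eta$.

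By Lemma 4.1(a) and (c), the matrices $C_0=-(V+E_0)$ and $C_Q=-(V+E_Q)$ are as required. ∎

The matrix $C_Q$ violates exactly one of the inequalities defining $\operatorname{cone}(S)$, so that inequality defines a facet. For $m<19$, the row-by-row ordering already gives $\Omega(n)$ facets. Observation 3.3 now yields:

**COROLLARY 4.4.** *For $2\le m\le n$, the maximum number of facets of $\operatorname{cone}(S)$ over all orderings $S$ is $\Theta(m^{3/2}n)$.*

**THEOREM 4.5.** *Consider algorithms that use five-entry tests and err with probability at most $1/3$ on every real $m\times n$ matrix. For $19\le m\le n$, the detection problem has cost $\Omega(m^{3/2}n)$. For $2\le m\le n$, the construction problem has cost $\Omega(m^{3/2}n+mn\log n)$.*

*Proof.* Suppose first that a detection algorithm uses only comparisons. A tree that does not compare $Q$ on input $C_0$ gives the same answer on $C_0$ and $C_Q$. The probabilities of accepting these two inputs differ by at least $1/3$. So on input $C_0$, each $Q\in\mathcal Q$ is compared with probability at least $1/3$, and the cost is at least $|\mathcal Q|/3$.

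To handle five-entry tests, call a matrix *additive* if its entries have the form $x_i+y_j$. Every $\Delta$ vanishes on additive matrices. So if $Z$ is additive and $\varepsilon>0$, then $Z+\varepsilon C$ and $C$ have the same Monge sequences.

Let $p$ be a nonzero polynomial tested by the algorithm. View the set $F$ of its cells as edges of a bipartite graph on the rows and columns. Since $|F|\le5$, there are two possibilities.

- $F$ is a forest. Then additive matrices take arbitrary values on $F$. Put $\tilde p=p$.
- $F$ has exactly one cycle, which is a quadruple with form $\Delta$. Then the restrictions of additive matrices to $F$ fill the hyperplane $\Delta=0$. Write $p=\Delta^k\tilde p$, where $k\ge0$ and $\Delta$ does not divide $\tilde p$.

In both cases $\tilde p$ is not identically zero on the space of additive matrices. Choose an additive $Z$ at which none of the finitely many polynomials $\tilde p$ vanishes.

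For sufficiently small $\varepsilon$, each $\tilde p$ has the same nonzero sign at $Z+\varepsilon C_0$ and at all $Z+\varepsilon C_Q$. A test therefore distinguishes $Z+\varepsilon C_0$ from $Z+\varepsilon C_Q$ only if its cells contain $Q$. This holds for at most one $Q$, so the argument of the first paragraph again gives cost at least $|\mathcal Q|/3$.

It remains to prove the bound $\Omega(mn\log n)$ for construction, which also covers $m<19$. List the cells row after row, using an arbitrary permutation in each of the first $m-1$ rows and a fixed one in the last. Give the $k$th cell the cost $-2^{-k}$. No $\Delta$ vanishes on this matrix, and $c_{ij}-c_{mj}$ increases along the permutation of row $i$. So any two of these $(n!)^{m-1}$ matrices have opposite signs on some quadruple. By (M), they have no common Monge sequence.

An algorithm of cost $T$, cut off after $6T$ tests, is correct with probability at least $1/2$ on each input. Hence some tree with at most $3^{6T}$ leaves is correct on at least half of these matrices. It follows that $T=\Omega(mn\log n)$. ∎

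## 5. A MATCHING ALGORITHM

The algorithm inserts the columns one at a time. It predicts the position of each new column by a median, as in Fredman's method [7], and then checks the prediction. Wrong predictions are few because each reveals a bit of information. Lemma 3.2 will bound the cost of checking the right ones.

The *sign pattern* of a real matrix is the list of outcomes of all comparisons. A set of $H$ linear forms in $d$ variables has at most $(6H)^d$ sign patterns (see, e.g., [9, Lemma 2.1]). So $m\times n$ matrices have $2^{O(mn\log n)}$ sign patterns.

Let $\mathcal P$ be the set of these patterns that agree with the answers received so far. A comparison is *known* if its outcome is constant on $\mathcal P$. Known comparisons are never actually made.

Suppose all comparisons within a nonempty set $J$ of columns are known, and let $j\notin J$. Fix two rows $i,r$, and put $d_s=c_{is}-c_{rs}$. The columns of $J$ fall into known *classes* of equal $d_s$, in a known order. The *position* of $j$ is either one of these classes, or one of the intervals between, below, or above them. The positions are linearly ordered, and each pattern in $\mathcal P$ determines one.

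We *locate* $j$ for the pair $\{i,r\}$ by repeating the following *round*.

> Choose a position such that at most half of $\mathcal P$ puts $j$ below it and at most half puts $j$ above it. If it is a class, compare $d_j$ with the value of that class. If it is an interval, compare $d_j$ with the values of the one or two classes bounding it. The round *succeeds*, and the search ends, if $j$ has the chosen position.

Once $j$ is located, the comparison of $\{i,r\}\times\{j,s\}$ is known for every $s\in J$.

THE ALGORITHM.

1. Renumber the rows and the columns by independent uniformly random permutations.
2. For $t=2,\dots,n$, carry out *stage* $t$:
   - Locate column $t$ among the earlier columns for every pair of rows, taking the pairs in the order $\{1,2\},\{1,3\},\dots,\{1,m\},\{2,3\},\dots,\{m-1,m\}$.
   - If the submatrix formed by the first $t$ columns has no Monge sequence, stop and report that $C$ has none.
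3. Output a Monge sequence for $C$.

Condition (M) depends only on the sign pattern, so the stopping test and step 3 need no further comparisons. A Monge sequence restricts to one on every submatrix, so the output is always correct.

A failed round uses at most two comparisons and at least halves $\mathcal P$. Since $\mathcal P$ always contains the pattern of $C$, all failed rounds together use $O(mn\log n)$ comparisons. For the successful rounds we combine backwards analysis [10] with the usual analysis of quicksort.

**LEMMA 5.1.** *Condition on the set $J_t$ of columns numbered $1,\dots,t$, and suppose that the submatrix on $J_t$ has a Monge sequence. Then the expected number of comparisons made in the successful rounds of stage $t$ is at most $4m^2/t+40m^{3/2}$.*

*Proof.* Fix a Monge sequence for this submatrix, depending only on the set $J_t$. Use it to define the orders, widths, and heights of Section 3. The column $j$ numbered $t$ is uniform in $J_t$ and independent of the numbering of the rows.

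Consider the successful round for $\{i,r\}$. By Observation 3.1, $d_s$ is nondecreasing along $\prec_{ir}$. Hence each class with which $j$ is compared contains an immediate neighbor $s$ of $j$ in $\prec_{ir}$. This holds whether $j$ is tied with the class or lies in an interval next to it. The comparison is equivalent on $\mathcal P$ to that of the quadruple $Q=\{i,r\}\times\{j,s\}$, which has width $1$. If the comparison is actually made, charge it to $Q$. No quadruple is charged twice in the stage.

Let $Q$ have height $h$, and name its rows so that $i\prec^{js}r$. Suppose that some row $l$ with $i\prec^{js}l\prec^{js}r$ received a smaller number than both $i$ and $r$. Then the pairs $\{i,l\}$ and $\{l,r\}$ were treated before $\{i,r\}$. In the identity

$$\Delta(i,r;j,s)=\Delta(i,l;j,s)+\Delta(l,r;j,s),$$

both summands are nonnegative and both signs are known. So the sign of the sum is known, and $Q$ is not charged.

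Thus a given quadruple of width $1$ and height $h$ is charged only if two independent events occur. First, one of its columns is numbered $t$, which has probability $2/t$. Second, one of its two rows has the smallest number among the $h+1$ rows of the interval they span, which has probability $2/(h+1)$. By (1), the expected number of charges is at most

$$\frac4t\left(m^2+10m^{3/2}t\right).\qquad∎$$

The algorithm carries out at most one stage whose submatrix has no Monge sequence. The successful rounds of that stage use at most $2\binom m2$ comparisons. The expected total is therefore at most

$$O(mn\log n)+m^2+\sum_{t=2}^n\left(\frac{4m^2}t+40m^{3/2}\right).$$

Since $m\le n$, this gives the following result.

**THEOREM 5.2.** *For $2\le m\le n$, the construction problem for real $m\times n$ matrices can be solved without error using an expected $O(m^{3/2}n+mn\log n)$ comparisons. By Theorem 4.5, this is optimal up to a constant factor, even among algorithms that use five-entry tests and err with probability at most $1/3$.*

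## 6. A REDUCTION FROM TRIANGLE DETECTION

The algorithm of Section 5 does not choose its comparisons efficiently. Lemma 4.1 also exposes an obstacle to doing so.

**PROPOSITION 6.1.** *From a graph $G$ on $v$ vertices one can compute, in $O(v^2)$ arithmetic operations, a square matrix of order $2v+3$ that has a Monge sequence if and only if $G$ has no triangle.*

*Proof.* Let the vertices be $1,\dots,v$, and put $K=10v^2$. Take two rows $z,\bar z$ and two columns $z,\bar z$ for each vertex $z$. Put $K^z(2v+1)$ in cell $(z,z)$. For each ordered pair $(z,x)$ of adjacent vertices, put $K^z(v+x)$ in the cells $(z,\bar x)$ and $(\bar x,z)$. These entries have level $z$. Also put the product $zx$, of level $0$, in cell $(\bar z,\bar x)$.

This partial matrix is separated. For $z\ge1$, entries of level below $z$ are less than $K^z/2$. An entry of level $z$ exceeds every smaller entry in its lines by more than $K^z/2$.

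Take a filled quadruple. If $e=zx$ has level $0$, then $e'=z'x'$ with $z'<z$ and $x'<x$, and the surplus is $(z-z')(x-x')>0$.

If $e$ has level $z\ge1$, the surplus is positive unless $f$ and $g$ both have level $z$. A barred line has at most one entry of that level, so the quadruple must then be $\{z,\bar x\}\times\{z,\bar y\}$. Such a quadruple is filled exactly when $z,x,y$ form a triangle. Its surplus is

$$K^z(1-x-y)+xy<0.$$

Now apply Lemma 4.1 with $E=0$. ∎

NOTE. The entries are large, but an algorithm that sees them only through comparisons does not need them written out. The outcome of a comparison is determined by the position of the largest entry and by whether the quadruple represents a triangle. Both can be found in constant time from the indices and the adjacency matrix.

Vassilevska Williams and Williams [12] showed by a combinatorial reduction that triangle detection in time $O(v^{3-\varepsilon})$ gives Boolean matrix multiplication in time $O(v^{3-\varepsilon'})$ for some $\varepsilon'>0$. So any comparison algorithm that lowers the exponent $3$ in the running time of [2] for square matrices yields a truly subcubic algorithm for Boolean matrix multiplication. Such algorithms exist, so this is an obstacle only for combinatorial methods.

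## 7. CONCLUDING REMARKS AND OPEN PROBLEMS

For square matrices, the $O(n^3\log n)$ bound of [2] on the number of comparisons can be lowered to an expected $O(n^{5/2})$, and no further. Knowing the sequence in advance does not help. By Theorem 4.3, merely verifying that $S$ is a Monge sequence for $C_0$ takes $\Omega(n^{5/2})$ comparisons, whereas $(n-1)^2$ suffice for the row-by-row ordering.

Three questions remain.

(1) Can a deterministic algorithm attain the bound of Theorem 5.2?

(2) For square matrices, tests on five entries require $\Omega(n^{5/2})$ steps, while tests on eight need only $O(n^2\log^2n)$ by [9]. What happens for six and seven entries?

(3) Our lower bound uses exponentially large costs. How many comparisons are needed when the costs are promised to be integers of polynomial size?
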